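\documentclass[10pt]{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}

\newcommand{\mael}{\ensuremath{\mathbf{MAEL}(\mu)}}
\newcommand{\maelcd}{\textbf{MAEL}(CD)}
\newcommand{\Exp}{\ensuremath{\mathbf{ExpTime}}}
\newcommand{\muGF}{\ensuremath{\mu\mathbf{GF}}}
\newcommand{\K}[1]{\mathbf{K}_{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Fl}{\mathrm{Fl}}
\newcommand{\vp}{\varphi}
\newcommand{\lfp}{\mathbf{lfp}\,}
\newcommand{\gfp}{\mathbf{gfp}\,}
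\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\All}{\mathrm{All}}

\begin{document}

\title{Exponential-time decision procedure for the multi-agent epistemic
logic with recursively nested common and distributed knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a decision procedure for a multi-agent epistemic logic \mael\
in which common and distributed knowledge can be combined recursively.
Agents are interpreted by equivalence relations. Knowledge operators
are indexed by terms built from agents by meets, joins, and least and
greatest fixed points in the lattice of equivalence relations. Formulae
may compare the knowledge of any two closed terms at a state, and have
fixed points of their own. We prove that satisfiability and finite
satisfiability, which differ for this logic, are both \Exp-complete,
with no bound on the number of agents or on the nesting and alternation
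of operators. This extends the theorem of Goranko and Shkatov on the
logic \maelcd. We also show that recursion in terms cannot be expressed
by the other operators, even over finite models.
\end{abstract}

\section{Introduction}

Multi-agent epistemic logics have two standard ways of ascribing
knowledge to a group. Distributed knowledge corresponds to the meet of
the agents' equivalence relations, and common knowledge to their join.
Halpern and Moses~\cite{HM92} showed that satisfiability with common
knowledge is \Exp-complete for two or more agents. Goranko and
Shkatov~\cite{GS08} obtained the same bound, by means of tableaux, for
the logic \maelcd, which has both operators for the set of all agents.
With Ajspur~\cite{AGS12} they extended it to operators for all
coalitions.

Richer languages have been studied in three directions. First, meets
and joins can be nested. This gives the logic \textbf{DAL} of Fari\~nas
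del Cerro and Or{\l}owska~\cite{FO85}, which Lutz~\cite{Lutz05} proved
decidable by embedding it into dynamic logic with intersection and
converse. The embedding yields a doubly exponential upper
bound~\cite{GLL07}, and Shi~\cite{Shi25} has axiomatized the nested
operators. Second, one can state that a group knows at least as much as
another. Baltag and Smets~\cite{BS20} proved decidability for such
comparisons between meets of agents, in a language with knowledge
operators for joins of meets. Third, one can add fixed points of
formulae~\cite{DL13,Aceto23,Nish22}. The finite model property is then
lost already for two agents~\cite{DL13}, so that finite satisfiability
becomes a separate problem.

The logic \mael\ of this paper has all three features and a fourth:
\emph{the equivalence relations themselves can be defined by
recursion}. Such relations arise when agents keep exchanging
information until nothing new is learnt (Example~\ref{ex:protocol}).
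Our main result, Theorem~\ref{thm:main}, is that satisfiability and
finite satisfiability for \mael\ are \Exp-complete. It improves on the
work above in the following respects.

\begin{enumerate}
\item It covers terms with arbitrarily alternating least and greatest
  fixed points. These are fixed points of binary relations, and they
  add expressive power even to the other three features taken together
  (Proposition~\ref{prop:strict}).
\item It covers comparisons between arbitrary closed terms. The
  embedding into dynamic logic handles neither comparisons nor
  recursive terms. To our knowledge, even decidability had not been
  established for recursive terms or for comparisons of arbitrarily
  nested ones.
\item It holds over finite models as well as over all models. As a
  consequence, implications between inequalities of fixed-point lattice
  terms can be decided over the class of finite lattices in exponential
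  time (Corollary~\ref{cor:lattices}).
\end{enumerate}

As in~\cite{GS08}, we first replace models by more permissive
structures. Ours are graphs in which transitivity is demanded only on
designated triangles. Guarded fixed-point logic can describe them with
three variables, so the algorithms of Gr\"adel and
Walukiewicz~\cite{GW99} and of B\'ar\'any and Boja\'nczyk~\cite{BB12}
apply. The main work is to turn such a graph into a model in a way that
preserves \emph{all} meets and joins, and hence all fixed points, and
that keeps finite graphs finite.

Several ingredients come from elsewhere. Lattice-valued distances, and
alternating paths that witness joins without disturbing meets, are from
J\'onsson's proof of Whitman's embedding theorem~\cite{Jon53}; the
``foundational bridges'' of~\cite{Shi25} play a similar part. Models of
tree-width two are used in~\cite{GLL07}, and local dependence statements
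are reduced to guarded logic in~\cite{BCK22}. Closing up tree-like
amalgams by means of finite groups is a method of Otto~\cite{Otto12},
and we use a theorem of Auinger, Bitterlich and Otto~\cite{ABO22} for
that purpose.

Two restrictions apply throughout. All agents are \textbf{S5} agents,
and terms do not contain formulae, so the language has no tests or
announcements.

\section{Syntax and semantics of \mael}

\subsection{Syntax}

We use countably infinite sets of \emph{agents} $a,b,\ldots$,
\emph{atomic propositions} $p,\ldots$, \emph{term variables}
$\xi,\ldots$ and \emph{state variables} $Z,\ldots$. \emph{Terms} and
\emph{formulae} are given by
\begin{align*}
t &:= a \mid \xi \mid t\sqcap t \mid t\sqcup t \mid \mu\xi.t \mid \nu\xi.t,\\
\vp &:= p \mid Z \mid s\preceq t \mid \neg\vp \mid \vp\wedge\vp
        \mid \K{t}\vp \mid \mu Z.\vp .
\end{align*}
The terms $s,t$ in the second line must be \emph{closed}, that is,
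without free term variables. In $\mu Z.\vp$, every free occurrence of
$Z$ in $\vp$ must lie under an even number of negations. A
\emph{sentence} is a formula without free state variables. A term is
\emph{recursion-free} if it is built from agents by $\sqcap$ and
$\sqcup$ alone. We put $\mathbf{0}=\mu\xi.\xi$ and
$\mathbf{1}=\nu\xi.\xi$. The length $|\theta|$ of a formula counts all
its symbols, including those in terms.

\subsection{Semantics}

Let $\Lambda$ be a complete lattice, and let $\rho$ assign elements of
$\Lambda$ to agents and term variables. The \emph{value} $t[\rho]$ is
obtained by reading $\sqcap$, $\sqcup$, $\mu$ and $\nu$ as meet, join,
least fixed point and greatest fixed point. The fixed points exist
because all terms are monotone. We call a map between complete lattices
\emph{complete} if it preserves all meets and joins, including the empty
ones.

\begin{lemma}\label{lm:transfer}
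Let $h:\Lambda\to\Lambda'$ be complete.
\begin{enumerate}
\item If $F$ and $F'$ are monotone and $h\circ F=F'\circ h$, then $h$
  sends the least and greatest fixed points of $F$ to those of $F'$.
\item $h(t[\rho])=t[h\circ\rho]$ for all $t$ and $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
The least fixed point is reached by iterating from the bottom element,
with joins at limit ordinals. By transfinite induction, $h$ sends each
stage for $F$ to the same stage for $F'$. Greatest fixed points are
dual. The second claim follows from the first by induction on $t$.
\end{proof}

We write $\Eq(S)$ for the complete lattice of equivalence relations on
$S$, ordered by inclusion.

\begin{definition}
A \emph{model} is a tuple $\M=(S,\{\R_a\},L)$, where $S\neq\emptyset$,
$\R_a\in\Eq(S)$ for each agent $a$, and $L$ assigns a set of atomic
propositions to each state in $S$. For a closed term $t$, let $\R_t$ be
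its value in $\Eq(S)$ under $a\mapsto\R_a$, and let $[x]_t$ be the
$\R_t$-class of $x$.
\end{definition}

Truth is defined relative to a valuation $V$ of the state variables by
subsets of $S$, which we usually suppress. Atoms, variables and Boolean
connectives are treated as usual, and
\begin{itemize}
\item $\M,x\Vdash\K{t}\vp$ iff $\M,y\Vdash\vp$ for all $y\in[x]_t$;
\item $\M,x\Vdash s\preceq t$ iff $[x]_s\subseteq[x]_t$;
\item $\M,x\Vdash\mu Z.\vp$ iff $x$ belongs to the least fixed point of
  $Y\mapsto\|\vp\|^{\M}_{V[Z:=Y]}$,
\end{itemize}
where $\|\vp\|^{\M}_V$ is the set of states at which $\vp$ is true. A
sentence is \emph{(finitely) satisfiable} if it is true at some state of
some (finite) model.

Distributed and common knowledge among $a_1,\ldots,a_k$ are
$\K{a_1\sqcap\cdots\sqcap a_k}$ and $\K{a_1\sqcup\cdots\sqcup a_k}$, so
\maelcd\ is a fragment of \mael. The relation $\R_{\mathbf 0}$ is the
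identity, and $\K{\mathbf 1}$ is the universal modality.

\begin{example}\label{ex:protocol}\upshape
In each round of a protocol, $a$ is told all that is common knowledge
between $b$ and $c$, and then $b$ is told all that is common knowledge
between $a$ and $c$. Thus a round performs $a:=a\sqcap(b\sqcup c)$ and
then $b:=b\sqcap(a\sqcup c)$. If meets are taken at limit stages, the two
relations stabilize at the greatest pair $(\xi,\eta)$ with
$\xi\le a\sqcap(\eta\sqcup c)$ and $\eta\le b\sqcap(\xi\sqcup c)$. So the
final knowledge of $a$ is expressed by $\K{r}$, where
\[ r=\nu\xi.\,a\sqcap(c\sqcup(b\sqcap(c\sqcup\xi))). \]
\end{example}

The next proposition shows that fixed points of formulae are no
substitute for fixed points of terms. It is not used in the rest of the
paper.

\begin{proposition}\label{prop:strict}
Let
$t_\infty=\nu\xi.\,a\sqcap(b\sqcup(c\sqcap(a\sqcup(d\sqcap(b\sqcup\xi)))))$.
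No sentence whose terms are all recursion-free is equivalent to
$t_\infty\preceq\mathbf{0}$ over finite models.
\end{proposition}

\begin{proof}
Let $f$ be a linear operator on a finite vector space $U$ over
$\mathbb{F}_2$. The model $\M_f$ has the states $U\oplus U$, and all atoms
are false in it. The relations of $a,b,c,d$ are the congruences modulo
$U\oplus0$, $0\oplus U$, the diagonal and the graph of $f$, respectively.
Other agents get the zero subspace. The map from subspaces to congruences
is complete, so terms can be evaluated as subspaces. The iteration for
$t_\infty$ yields $f^k(U)\oplus0$ at step $k\geq1$. Hence
$t_\infty\preceq\mathbf 0$ holds iff $f$ is nilpotent.

In $\M_f$ every comparison is true everywhere or nowhere, and every
$\K{t}$ fixes the empty set and the set of all states. By induction, the
truth value of a sentence in $\M_f$ therefore depends only on which of
its comparisons hold. So it suffices to find, for any finite list of
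recursion-free comparisons, a nilpotent and a non-nilpotent operator that
agree on the list.

By induction on a recursion-free term $t$, its value is a projection of
the solution space of a system of linear equations over $U$, whose
coefficients are polynomials in $f$ depending only on $t$. Its dimension
is thus $\dim\ker P(f)-\dim\ker P'(f)$ for two fixed polynomial matrices
$P,P'$. By the Smith normal form, this equals
\[ m_t\dim U+\sum_j\pm\dim\ker q_j(f), \]
where the integer $m_t$, the signs and the finitely many non-zero
polynomials $q_j$ depend only on $t$.

Collect the $q_j$ for the terms $s$ and $s\sqcap t$, for all $s\preceq t$
in the list. Let $g$ be the companion matrix of an irreducible polynomial
whose degree exceeds $1$ and all $\deg q_j$. Then $g$ and all $q_j(g)$
are invertible. So if $s\preceq t$ fails for $g$, then
$m_s>m_{s\sqcap t}$. For the nilpotent Jordan block $J_n$ of size $n$ we
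have $\dim\ker q_j(J_n)\le\deg q_j$. Hence, for large $n$, every listed
comparison that fails for $g$ fails for $J_n$. A comparison holds for a
direct sum iff it holds for both summands, so $J_n$ and $J_n\oplus g$
agree on the list. Only the former is nilpotent.
\end{proof}

\section{Hintikka structures}

The structures of this section serve the same purpose as the Hintikka
structures of~\cite{GS08}: they are easier to search for than models, and
can be turned into models. They are defined differently, however. We
keep the labelling by atoms and weaken transitivity.

\begin{definition}
A \emph{complex} is a triple $(W,E,\Delta)$, where $(W,E)$ is a non-empty
connected simple graph and $\Delta$ is a set of triangles of that graph.
A set $X\subseteq E$ is a \emph{flat} if no triangle in $\Delta$ has
exactly two sides in $X$.
\end{definition}

The sets $\emptyset$ and $E$ and all singletons are flats. Flats are
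closed under intersections and under unions of chains. They form a
complete lattice $\Fl$, in which the meet is intersection and the join
$\vee$ is the least flat containing the union.

\begin{definition}
A \emph{triangular Hintikka structure} (THS) is a tuple
$\Hs=(W,E,\Delta,\{X_a\},L)$ consisting of a complex, a flat $X_a$ for
each agent, and a labelling $L$ of $W$ by sets of atoms. For a closed
term $t$, let $X_t$ be its value in $\Fl$ under $a\mapsto X_a$, and let
$[w]_t$ be the component of $w$ in the graph $(W,X_t)$. Truth in $\Hs$ is
defined as in models, except that
\begin{itemize}
\item $\Hs,w\Vdash s\preceq t$ iff every edge of $X_s$ with ends in
  $[w]_s$ belongs to $X_t$.
\end{itemize}
We call $\Hs$ a \emph{THS for} a sentence $\theta$ if $\theta$ is true at
some $w\in W$.
\end{definition}

\begin{lemma}\label{lm:models_to_ths}
If $\theta$ is (finitely) satisfiable, then there is a (finite) THS for
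$\theta$.
\end{lemma}

\begin{proof}
Given a model, take the complete graph on $S$ with all its triangles.
Sending an equivalence relation to the set of its two-element related
pairs is an isomorphism from $\Eq(S)$ to $\Fl$. Let $X_a$ be the image of
$\R_a$, and keep $L$. Then $X_t$ is the image of $\R_t$, and $[x]_t$ has
the same meaning in both structures. The two clauses for $s\preceq t$
agree, because $[x]_s\subseteq[x]_t$ iff any two elements of $[x]_s$ are
$\R_t$-related. So all formulae keep their truth values.
\end{proof}

The converse takes the rest of this section. Fix a THS $\Hs$. A
\emph{graph over} $\Hs$ is a non-empty simple graph with a map $\pi$ from
its vertices to $W$ that sends edges to edges. Vertices and edges
\emph{lie over} their images. For a flat $X$, we write $x\sim_Xy$ if $x$
and $y$ are joined by a path, possibly empty, whose edges all lie over
members of $X$.

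\begin{definition}
A graph over $\Hs$ is \emph{tight} if
\begin{description}
\item[(T1)] whenever $xy$ is an edge over $e$ and $X$ is a flat,
  $x\sim_Xy$ implies $e\in X$;
\item[(T2)] for all vertices $x,y$ there is a flat $d(x,y)$ such that,
  for every flat $X$, we have $x\sim_Xy$ iff $d(x,y)\subseteq X$.
\end{description}
It is \emph{saturated} if
\begin{description}
\item[(S1)] whenever $\pi(x)$ is an end of $e\in E$, some edge at $x$
  lies over $e$;
\item[(S2)] whenever $e,f,g$ are the sides of a triangle in $\Delta$, the
  ends of every edge over $e$ are joined by a path whose edges lie over
  $f$ or $g$.
\end{description}
\end{definition}

\begin{lemma}\label{lm:truth}
Let $S$ be the vertex set of a tight and saturated graph over $\Hs$. Then
$X\mapsto{\sim_X}$ is a complete map from $\Fl$ to $\Eq(S)$. Moreover,
$\pi$ is onto, and the model $\M=(S,\{\sim_{X_a}\},L\circ\pi)$ satisfies
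at each $x$ exactly the sentences that $\Hs$ satisfies at $\pi(x)$.
\end{lemma}

\begin{proof}
By (T2), all meets are preserved, including the empty one. Now let
$(X_i)$ be a family of flats, and let $R$ be the join of the relations
$\sim_{X_i}$. Let $Y$ be the set of those $e\in E$ for which the ends of
every edge over $e$ are $R$-related. Then $Y$ contains each $X_i$, and it
is a flat by (S2). So $\bigvee_iX_i\subseteq Y$, whence
${\sim_{\bigvee_iX_i}}\subseteq R$. The reverse inclusion holds by
monotonicity. Thus the map is complete, and Lemma~\ref{lm:transfer} gives
$\R_t={\sim_{X_t}}$ for every closed term $t$.

Walks project along $\pi$, and by (S1) they also lift. Therefore $\pi$ is
onto, and
\begin{equation}\label{eq:classes}
\pi([x]_t)=[\pi(x)]_t .
\end{equation}
We show by induction on $\vp$ that
$\|\vp\|^{\M}_{\pi^{-1}\circ V}=\pi^{-1}(\|\vp\|^{\Hs}_V)$ for every
valuation $V$. Atoms, variables and Boolean connectives are immediate.
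The case of $\K{t}$ follows from~\eqref{eq:classes}. The case of $\mu Z$
follows from Lemma~\ref{lm:transfer}, since $\pi^{-1}$ is a complete map
between power sets.

It remains to treat $s\preceq t$. If it holds at $\pi(x)$, then every
path from $x$ over $X_s$ also lies over $X_t$, so $[x]_s\subseteq[x]_t$.
If it fails at $\pi(x)$, take $e\in X_s\setminus X_t$ with ends in
$[\pi(x)]_s$. By~\eqref{eq:classes} and (S1), there is an edge $yz$ over
$e$ with $y,z\in[x]_s$. By (T1), $y$ and $z$ are not $\R_t$-related, so
one of them lies outside $[x]_t$.
\end{proof}

We shall glue a tight and saturated graph together from the following
graphs over $\Hs$, called \emph{blocks}:
\begin{itemize}
\item for each $w\in W$, a \emph{vertex block}, which is one vertex over
  $w$;
\item for each $e\in E$, an \emph{edge block}, which is one edge over
  $e$;
\item for each ordered triple $(w,u,v)$ forming a triangle in $\Delta$, a
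  \emph{heptagon}, which is a cycle $c_0c_1\cdots c_6$ whose vertices lie
  over $w,u,v,u,w,u,v$, in this order.
\end{itemize}
A heptagon runs from $w$ to $v$ through $u$, back, and forth again, and
then returns along the third side of the triangle. The repetition is what
gives it the second property below, which a plain triangle lacks.

\begin{lemma}\label{lm:blocks}
Every block is tight. If $xy$ is a side of a heptagon and $z$ is another
of its vertices, then, after possibly exchanging $x$ and $y$, we have for
every flat $X$ that $z\sim_Xy$ implies $z\sim_Xx$.
\end{lemma}

\begin{proof}
Vertex and edge blocks are clearly tight. Consider a heptagon, and put
$f=wu$, $g=uv$ and $e=vw$. A flat $X$ contains none, one or all of
$e,f,g$. In the first case $\sim_X$ is the identity, and in the last case
it is total. In the remaining case its non-singleton classes are those of
the following five sets whose label is in $X$:
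\[
\underbrace{\{c_0,c_1\}}_{f},\quad
\underbrace{\{c_1,c_2,c_3\}}_{g},\quad
\underbrace{\{c_3,c_4,c_5\}}_{f},\quad
\underbrace{\{c_5,c_6\}}_{g},\quad
\underbrace{\{c_6,c_0\}}_{e}.
\]
Cyclically consecutive sets share exactly one vertex, and all other pairs
are disjoint. So two distinct vertices lie together in at most one of the
sets. If they do, let $d$ be the singleton of its label. Otherwise let
$d$ be the least flat containing $e,f,g$. Together with
$d(c_i,c_i)=\emptyset$, this gives (T2). It also gives (T1), since the
ends of a side lie in a set labelled by the image of that side.

Suppose that the second claim fails. Then there are flats $X,Y$ such that
the $\sim_X$-class of $z$ contains $y$ but not $x$, and the
$\sim_Y$-class of $z$ contains $x$ but not $y$. Both classes are among
the five sets. Together with the set that contains both $x$ and $y$, they
form three distinct, pairwise intersecting sets. The list has no such
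triple.
\end{proof}

The gluing instructions form a multigraph $\Gamma$. To keep it apart from
the graphs over $\Hs$, we speak of its \emph{nodes} and \emph{links}. The
nodes are the blocks, and there are two kinds of links:
\begin{itemize}
\item each end of each edge block gives a link, which identifies that end
  with the vertex block over the same element of $W$;
\item each side of each heptagon gives a link, which identifies that side
  with the edge block over the same element of $E$, respecting $\pi$.
\end{itemize}
The multigraph $\Gamma$ is connected and has no loops, and it is finite
if $W$ is.

A \emph{cover} of $\Gamma$ is a non-empty connected multigraph $\Gamma'$
with a homomorphism to $\Gamma$ that is bijective on the links at each
node. The universal cover $\Gamma^\infty$ is a tree, and it covers every
other cover of $\Gamma$.

Given a cover $\Gamma'$, take for each of its nodes $\beta$ a separate
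copy $B_\beta$ of the block under $\beta$. We call the vertices of these
copies \emph{slots}. The \emph{amalgam} $G(\Gamma')$ is obtained by
identifying slots as the links of $\Gamma'$ prescribe. Two of its
vertices are adjacent if they are represented by adjacent slots. Only
slots with the same image in $W$ get identified, so $G(\Gamma')$ is a
graph over $\Hs$. We use a slot as a name for the vertex it represents.

\begin{lemma}\label{lm:saturated}
$G(\Gamma')$ is saturated for every cover $\Gamma'$.
\end{lemma}

\begin{proof}
Every copy of a block has all the links of that block. Following at most
two links, we see that every vertex is represented in a copy of a vertex
block. The links at that copy give (S1). Likewise, every edge over
$e=vw$ is represented in a copy of an edge block. If $w,u,v$ form a
triangle in $\Delta$, this copy is linked to the side $c_6c_0$ of a copy
of the heptagon for $(w,u,v)$. The other six sides give (S2).
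\end{proof}

\begin{lemma}\label{lm:tree}
$G(\Gamma^\infty)$ is tight.
\end{lemma}

\begin{proof}
For a finite subtree $\Theta$ of $\Gamma^\infty$, define $G(\Theta)$ in
the same way, using only the nodes and links of $\Theta$. We show by
induction that $G(\Theta)$ is tight, and that adding a leaf to $\Theta$
does not change any relation $\sim_X$ between old vertices. For a single
node, use Lemma~\ref{lm:blocks}.

Adding a leaf glues a block $B$ to the tight graph $G=G(\Theta)$ along a
single vertex $x$ or a single edge $xy$. In the second case (T1) shows
that $x\sim_Xy$ holds in $G$ iff it holds in $B$. So in both cases a path
between two vertices of one part gains nothing by entering the other
part. That is, $\sim_X$ on $G\cup B$ restricts to the original relations
on $G$ and on $B$. This gives (T1), and it gives (T2) for two vertices in
the same part.

Let $z\in B\setminus G$ and $o\in G$. If the parts share an edge, then
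$B$ is a heptagon, and we name the ends $x,y$ as in
Lemma~\ref{lm:blocks}. Every path from $z$ to $o$ meets the shared vertex
or edge. Hence in both cases $z\sim_Xo$ iff $z\sim_Xx$ and $x\sim_Xo$.
So we can put $d(z,o)=d(z,x)\vee d(x,o)$, which completes the induction.

A path in $G(\Gamma^\infty)$ is witnessed by finitely many blocks and
identifications. Hence two slots are $\sim_X$-related in
$G(\Gamma^\infty)$ iff they are so related in some $G(\Theta)$. By what
we have shown, all finite subtrees containing the two slots give the same
answer. So (T1) and (T2) pass to $G(\Gamma^\infty)$.
\end{proof}

To obtain a finite amalgam we use the following part of the main lemma
of~\cite{ABO22} (Lemma~2.9, items 2 and 3). Suppose that the links of an
oriented multigraph are mapped to a group. The \emph{value} of a walk is
the product of the images of its links, with inverses for links traversed
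backwards.

\begin{theorem}[Auinger, Bitterlich and Otto]\label{thm:abo}
For every finite connected oriented multigraph there is a map from its
links onto a generating set of a finite group $Q$ with the following
properties.
\begin{enumerate}
\item For each $q\in Q$ there is a least set $C(q)$ of links whose images
  generate a subgroup containing $q$.
\item If some walk from $\beta$ to $\beta'$ has value $q$, then some
  (possibly empty) walk from $\beta$ to $\beta'$ has value $q$ and uses
  only links in $C(q)$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lm:finite}
If $W$ is finite, then $\Gamma$ has a finite cover whose amalgam is
tight.
\end{lemma}

\begin{proof}
If $E=\emptyset$, then $\Gamma$ is a single vertex block and will do. So
assume $E\ne\emptyset$, and orient the links of $\Gamma$ arbitrarily.

\emph{Step 1: describing $\sim_X$ by walks.} Let $\Omega$ be the finite
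set of triples $(X,B,K)$, where $X$ is a flat, $B$ is a block and $K$ is
a $\sim_X$-class of $B$. A link $\ell$ from $B$ to $B'$ defines a partial
map $i_\ell$ on $\Omega$. It sends $(X,B,K)$ to $(X,B',K')$ whenever
$\ell$ identifies a vertex of $K$ with a vertex of $K'$. This map is well
defined and injective: if $\ell$ identifies two edges, then by (T1) their
ends are $\sim_X$-related in both blocks or in neither.

A walk in a cover of $\Gamma$ \emph{carries} $\omega$ to $\omega'$ if
applying in turn the maps $i_\ell$ of the underlying links, or their
inverses for backward steps, takes $\omega$ to $\omega'$. In an amalgam,
the relation $\sim_X$ on slots is generated by the relations $\sim_X$
inside the copies and by the identifications along links. Therefore:
\begin{quote}
$(*)$\ \ Slots $c\in B_\beta$ and $c'\in B_{\beta'}$ are $\sim_X$-related
in the amalgam iff some walk from $\beta$ to $\beta'$ carries the triple
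given by the $\sim_X$-class of $c$ in its block to the corresponding
triple for $c'$.
\end{quote}

\emph{Step 2: a cover in which only the set of links used matters.} As in
Stallings' proof of M.~Hall's theorem~\cite{Sta83}, extend each $i_\ell$
to a permutation $\sigma_\ell$ of $\Omega$. Form the multigraph with
nodes $(B,\kappa)$, where $\kappa$ is a permutation of $\Omega$. For each
link $\ell$ from $B$ to $B'$, it has a link $(\ell,\kappa)$ from
$(B,\kappa)$ to $(B',\sigma_\ell\circ\kappa)$. Any component $\Gamma_1$
of this multigraph is a finite cover of $\Gamma$. We claim:
\begin{quote}
$(**)$\ \ Let $P,P'$ be walks in $\Gamma_1$ with the same first node and
the same last node, and let every link of $P$ occur in $P'$, in either
direction. If $P'$ carries $\omega$ to $\omega'$, then so does $P$.
\end{quote}
Let $(B,\tau)$ be the first node, and put $\omega_0=\tau^{-1}(\omega)$.
Call a link $(\ell,\kappa)$ \emph{open} if $\kappa(\omega_0)$ is in the
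domain of $i_\ell$. Equivalently, $\sigma_\ell(\kappa(\omega_0))$ is in
the range of $i_\ell$. By induction on its length, a walk from $(B,\tau)$
to a node $(B',\tau')$ carries $\omega$ to some element iff all its links
are open, and that element is then $\tau'(\omega_0)$. This proves $(**)$.

\emph{Step 3: a cover with least sets of links.} Apply
Theorem~\ref{thm:abo} to $\Gamma_1$. Form the multigraph with nodes
$(\alpha,q)$, where $\alpha$ is a node of $\Gamma_1$ and $q\in Q$. For
each link $\lambda$ of $\Gamma_1$ from $\alpha$ to $\alpha'$, it has a
link from $(\alpha,q)$ to $(\alpha',q\bar\lambda)$, where $\bar\lambda$
is the image of $\lambda$ in $Q$. Any component $\Gamma_2$ is a finite
cover of $\Gamma_1$, and hence of $\Gamma$.

The walks in $\Gamma_2$ from $(\alpha,q)$ to $(\alpha',q')$ correspond to
the walks in $\Gamma_1$ from $\alpha$ to $\alpha'$ with value $q^{-1}q'$.
Each of the latter uses all links in $C(q^{-1}q')$, and one of them uses
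no others. By $(**)$, any two nodes $\beta,\beta'$ of $\Gamma_2$ are
therefore joined by a walk $P_{\beta\beta'}$ that carries $\omega$ to
$\omega'$ whenever some walk from $\beta$ to $\beta'$ does. Since
$C(1)=\emptyset$, the walk $P_{\beta\beta}$ is empty.

\emph{Step 4: comparison with the tree.} Take slots $c\in B_\beta$ and
$c'\in B_{\beta'}$ of $\Gamma_2$. Lift $P_{\beta\beta'}$ to
$\Gamma^\infty$, and let $\tilde c,\tilde c'$ be the copies of $c,c'$ at
the ends of the lift. For every flat $X$,
\[
c\sim_Xc'\text{ in }G(\Gamma_2)\quad\text{iff}\quad
\tilde c\sim_X\tilde c'\text{ in }G(\Gamma^\infty).
\]
From left to right, use $(*)$ and the choice of $P_{\beta\beta'}$. From
right to left, use $(*)$ and project the walk to $\Gamma_2$. The slots
$\tilde c,\tilde c'$ do not depend on $X$, so Lemma~\ref{lm:tree} gives
(T2) with $d(c,c')=d(\tilde c,\tilde c')$. If $c,c'$ are adjacent slots,
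then $\beta=\beta'$, and $\tilde c,\tilde c'$ are adjacent slots over the
same edge. This gives (T1).
\end{proof}

\begin{theorem}\label{thm:ths}
A sentence $\theta$ is satisfiable iff there is a THS for $\theta$. It is
finitely satisfiable iff there is a finite THS for $\theta$.
\end{theorem}

\begin{proof}
One direction is Lemma~\ref{lm:models_to_ths}. Conversely, by
Lemmas~\ref{lm:saturated}, \ref{lm:tree} and~\ref{lm:finite}, there is a
tight and saturated graph over every THS, and a finite one over every
finite THS. Lemma~\ref{lm:truth} turns it into a model of $\theta$.
\end{proof}

\section{Decision procedure for \mael}

\subsection{Overview of the procedure}

The procedure has two phases. The \emph{construction phase} writes down a
sentence $\Phi_\theta$ of guarded fixed-point logic \muGF\ that describes
a THS for the input $\theta$. The \emph{testing phase} checks whether
$\Phi_\theta$ has a model, or a finite model. The amalgams of the previous
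section are needed only for correctness, and are never computed.

Recall that \muGF\ is built from relational atoms by Boolean connectives,
guarded quantification and fixed points. Guarded quantification has the
form $\exists\bar y(\alpha\wedge\psi)$ or $\forall\bar y(\alpha\to\psi)$.
Here the atom $\alpha$ contains all free individual variables of $\psi$,
and its predicate is not a fixed-point variable. Fixed points have the
form $[\lfp U\bar x.\psi](\bar x)$ or $[\gfp U\bar x.\psi](\bar x)$, where
$\psi$ is positive in $U$ and has its free individual variables among
$\bar x$. The \emph{width} of a sentence is the largest number of free
individual variables in a subformula.

\subsection{Construction phase}

The vocabulary has a binary symbol $E$ for edges, a ternary symbol $T$
for triangles, and a unary symbol $I$ that marks a state satisfying
$\theta$. It also has a binary symbol $A_a$ for each agent $a$ in $\theta$
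and a unary symbol $p$ for each atom $p$ in $\theta$. Let $\Ax$ be the
conjunction of the following sentences, with $a$ ranging over the agents
in $\theta$:
\begin{align*}
&\forall x\,(E(x,x)\to\bot),\qquad \forall xy\,(E(x,y)\to E(y,x)),\\
&\forall xyz\,\bigl(T(x,y,z)\to E(x,y)\wedge T(y,x,z)\wedge T(y,z,x)\bigr),\\
&\forall xy\,\bigl(A_a(x,y)\to E(x,y)\wedge A_a(y,x)\bigr),\\
&\forall xyz\,\bigl(T(x,y,z)\to(A_a(x,y)\wedge A_a(y,z)\to A_a(x,z))\bigr).
\end{align*}
We identify a set of edges with the corresponding symmetric relation, and
a triangle with its six orderings. Then $\Ax$ says that $E$ is a simple
graph, $T$ is a set of its triangles, and each $A_a$ is a flat. Apart from
$I$ and the symbols not occurring in $\theta$, the connected models of
$\Ax$ are thus exactly the THSs.

We regard term variables as binary and state variables as unary
fixed-point variables. A term $t$ is translated into a formula
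$t^*(x,y)$ as follows, with $U$ fresh each time:
\begin{align*}
a^*&=A_a(x,y),\qquad \xi^*=\xi(x,y),\qquad (s\sqcap t)^*=s^*\wedge t^*,\\
(s\sqcup t)^*&=\bigl[\lfp Uxy.\ E(x,y)\wedge\bigl(s^*\vee t^*\vee
   \exists z\,(T(x,z,y)\wedge U(x,z)\wedge U(z,y))\bigr)\bigr](x,y),\\
(\mu\xi.t)^*&=[\lfp\xi xy.\ E(x,y)\wedge t^*](x,y),\\
(\nu\xi.t)^*&=[\gfp\xi xy.\ E(x,y)\wedge t^*](x,y).
\end{align*}
For a closed term $t$ and a formula $\psi(x)$, put
\[
\All_t(\psi)=\bigl[\gfp Ux.\ \psi\wedge
  \forall y\,(E(x,y)\to(t^*\to U(y)))\bigr](x),
\]
again with $U$ fresh. The translation $\vp^*(x)$ of a formula commutes
with the Boolean connectives, and
\begin{align*}
p^*&=p(x),\qquad Z^*=Z(x),\qquad (\mu Z.\vp)^*=[\lfp Zx.\vp^*](x),\\
(\K{t}\vp)^*&=\All_t(\vp^*),\qquad
(s\preceq t)^*=\All_s\bigl(\forall y\,(E(x,y)\to(s^*\to t^*))\bigr).
\end{align*}
Finally,
\[ \Phi_\theta=\Ax\wedge\exists x\,(I(x)\wedge\theta^*). \]
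Translations of terms contain no negation, and translations of closed
terms have no free fixed-point variables. Hence all positivity
requirements are met, and $\Phi_\theta$ is a \muGF-sentence of width
three.

\subsection{Testing phase}

\begin{theorem}[\cite{GW99,BB12}]\label{thm:mugf}
For \muGF-sentences of any fixed width, satisfiability (Gr\"adel and
Walukiewicz) and finite satisfiability (B\'ar\'any and Boja\'nczyk) are
decidable in deterministic exponential time.
\end{theorem}

The procedure runs the first or the second of these algorithms on
$\Phi_\theta$, according to whether satisfiability or finite
satisfiability of $\theta$ is in question, and returns its answer.

\begin{example}\upshape
Let $\theta=\K{r}p\wedge\neg\K{a}p$, with $r$ as in
Example~\ref{ex:protocol}. It says that $a$ learns $p$ through the
protocol. Take the complete graph on $w,u,v$, with $X_a=\{wv\}$,
$X_b=\{wu\}$, $X_c=\{uv\}$, and $p$ true at $w$ only.

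If $\Delta=\emptyset$, every set of edges is a flat. Then $X_r=\emptyset$,
and $\theta$ holds at $w$. This gives a three-element model of
$\Phi_\theta$, so the procedure answers ``yes'' to both questions.

If we read the three edges as equivalence relations on $\{w,u,v\}$, we do
not get a model of $\theta$. That reading amounts to putting the triangle
into $\Delta$, which makes $X_r=X_a$. The amalgam avoids this by unrolling
the cycle.
\end{example}

\section{Soundness and completeness}

\subsection{Soundness}

With the terminology of~\cite{GS08}, soundness means that the procedure
accepts every input that has a model of the required kind. Both
directions rest on the next lemma.

\begin{lemma}\label{lm:translation}
Let $\Hs$ be a THS, viewed as a model of $\Ax$.
\begin{enumerate}
\item If the term variables denote flats, then $t^*$ defines the value of
  $t$ in $\Fl$, for each subterm $t$ occurring in $\theta$.
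\item Under any valuation $V$, the formula $\vp^*$ defines
  $\|\vp\|^{\Hs}_V$, for each subformula $\vp$ of $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the first claim by induction on $t$. Agents, variables and meets
are immediate. The formula $(s\sqcup t)^*$ defines the least relation
$U\subseteq E$ that contains the values of $s$ and $t$ and is transitive
on the triangles in $\Delta$. The converse of $U$ has the same
properties, so $U$ is symmetric. A symmetric subrelation of $E$ is
transitive on these triangles iff it is a flat. So $U$ is the join.

For $\mu\xi.t$ and $\nu\xi.t$, consider the operator defined by
$E(x,y)\wedge t^*$. Its values are subrelations of $E$. Its extreme fixed
points are therefore reached by iterating from $\emptyset$ with unions at
limits, and from $E$ with intersections at limits. By the inductive
hypothesis, it agrees on flats with the operator that $t$ defines on
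$\Fl$. Flats include $\emptyset$ and $E$ and are closed under unions of
chains and under intersections. So both iterations coincide, stage by
stage, with those in $\Fl$.

By the first claim, $\All_t(\psi)$ defines the largest set that is closed
under $X_t$-edges and on which $\psi$ holds. Thus it holds at $w$ iff
$\psi$ holds throughout $[w]_t$. The second claim now follows by induction
on $\vp$, since each clause of the translation states the corresponding
truth condition.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If $\theta$ is (finitely) satisfiable, then $\Phi_\theta$ has a (finite)
model.
\end{theorem}

\begin{proof}
Take a (finite) THS for $\theta$ by Theorem~\ref{thm:ths}, let $I$ hold
everywhere, and apply Lemma~\ref{lm:translation}.
\end{proof}

\subsection{Completeness}

\begin{theorem}[Completeness]\label{thm:complete}
If $\Phi_\theta$ has a (finite) model, then $\theta$ is (finitely)
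satisfiable.
\end{theorem}

\begin{proof}
Let $w$ satisfy $\theta^*$ in a model of $\Ax$, and let $W$ be the
$E$-component of $w$. The substructure on $W$ satisfies the universal
sentence $\Ax$. Every quantifier in $\theta^*$ is guarded by an $E$-atom
or a $T$-atom that contains a variable left free by that quantifier. By
$\Ax$, such a guard never leads out of $W$. So the truth of a subformula
of $\theta^*$ at a tuple from $W$ is unchanged when the structure and the
fixed-point variables are restricted to $W$. This follows by induction on
subformulae, with an inner induction on stages for fixed points.

Thus the substructure on $W$ is a connected model of $\Ax$ in which $w$
satisfies $\theta^*$. Put $X_a=\emptyset$ for the agents not in $\theta$.
By Lemma~\ref{lm:translation} we obtain a THS for $\theta$, which is
finite if the given model is. Now apply Theorem~\ref{thm:ths}.
\end{proof}

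\section{Complexity of the procedure}

\begin{theorem}\label{thm:main}
Satisfiability and finite satisfiability of \mael-sentences are both
\Exp-complete. The upper bounds hold with the agents being part of the
input, and the lower bounds hold for two agents.
\end{theorem}

\begin{proof}
The sentence $\Ax$ has a bounded number of symbols per agent. Each clause
of the translation adds a bounded number of symbols and uses each
constituent once, except that $(s\preceq t)^*$ uses $s^*$ twice. Terms
contain no formulae, so this doubling is never iterated. Hence
$\Phi_\theta$ has $\mathcal{O}(|\theta|)$ symbols and is computable in
polynomial time. Its width is three, so the upper bounds follow from
Theorems~\ref{thm:mugf}, \ref{thm:sound} and~\ref{thm:complete}.

The fragment with the operators $\K{a}$, $\K{b}$ and $\K{a\sqcup b}$
alone is two-agent \textbf{S5} with common knowledge. It has the finite
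model property, and its satisfiability problem is
\Exp-hard~\cite{HM92}. This gives both lower bounds.
\end{proof}

Our terms are those of the lattice $\mu$-calculus, whose free algebras
were studied by Santocanale~\cite{San02}. The theorem has the following
consequence for them.

\begin{corollary}\label{cor:lattices}
Given closed terms $s_0,t_0,\ldots,s_k,t_k$, one can decide in
exponential time whether the inequalities $s_i\le t_i$ $(1\le i\le k)$
imply $s_0\le t_0$ under all assignments in all lattices $\Eq(S)$. The
same holds with the class of all finite lattices in place of the lattices
$\Eq(S)$.
\end{corollary}

\begin{proof}
The implication fails in $\Eq(S)$ iff the sentence
$\neg(s_0\preceq t_0)\wedge\bigwedge_{i\ge1}\K{\mathbf 1}(s_i\preceq t_i)$
is satisfiable in a model with state set $S$. This proves the first claim.

For the second, it suffices by Lemma~\ref{lm:transfer} to show that every
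finite lattice has an injective complete map into some finite $\Eq(S)$.
Pudl\'ak and T\r{u}ma~\cite{PT80} proved that it has a lattice embedding
$h$ into some finite $\Eq(S)$. Passing to $S/h(0)$ makes $h(0)$ the
identity. Next replace $S$ by the Cartesian product of the classes of
$h(1)$, with all relations taken componentwise. The result is still a
lattice embedding, and it preserves both bounds. As the lattice is finite,
this embedding is complete.
\end{proof}

\section{Concluding remarks}

The \Exp\ bound for \maelcd\ survives the addition of recursive terms,
comparisons and fixed points of formulae, over all models and over finite
ones. The reason is that the lattice of flats of any complex can be
realized by equivalence relations with all its meets and joins intact.
Recursion on binary relations can therefore be carried out on the edges of
a graph, where it is guarded.

The gain over~\cite{GS08} lies in the language covered. Our procedure is
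not an incremental tableau, and we claim no speed-up on \maelcd\ itself.
We also give no useful bound on the size of the finite models, which
depends on the group in Theorem~\ref{thm:abo}. Natural next questions are
to find such a bound, to design a tableau calculus for \mael, and to treat
agents whose relations are only preorders.

\end{document}
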